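# Chi-squared Estimation of a Low-rank Composition Matrix, with an Error Bound Valid at Every Rank

Claude

*Autonomous unpublished manuscript*

## Summary

Low-rank methods fill the zeros of a table of sequencing counts by pooling samples, but their guarantees depend on the rank assumption being true. From $N\ge n+p$ independent reads on $n$ samples and $p$ taxa, this paper constructs a positive estimate and an observable radius. For every composition matrix, with high probability, the radius bounds the Kullback–Leibler error and controls the chi-squared error. If the matrix has rank $r$, the radius is with high probability at most of order $\{r(n+p)+r^{3/2}(np)^{1/2}\}/N$, up to a power of $\log N$. The rank need not be known, and neither the entries nor the relative sequencing depths are restricted. The rate is optimal up to logarithms when $r$ is bounded or $r\le\max(n/p,p/n)$, and within a further factor $r^{1/2}$ in general. The bound extends, with an approximation term, to matrices that are entrywise within a factor of two of a low-rank matrix. Closeness in chi-squared divergence alone is shown to be insufficient. The main tool is a container theorem for the large entries of a low-rank matrix on an arbitrary set of cells. The estimator is not claimed to be computationally efficient.

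*Some key words:* Adaptive confidence set; Chi-squared divergence; Container method; Microbiome; Zero replacement.

## 1. Introduction

A microbiome study records how many sequencing reads of each of $p$ taxa occur in each of $n$ samples. Many counts are zero because the taxon is rare. Cao et al. (2020) proposed to estimate all the compositions jointly, on the premise that the composition matrix has low rank $r$. They proved a Kullback–Leibler bound of order $r(n+p)\log(n+p)/N$ from $N$ reads. They assumed that all proportions are of order $1/p$ and that all samples have comparable depth.

Their condition on the proportions excludes very rare taxa, which account for many of the zeros. Their bound also cannot be reported as the accuracy of an analysis, because it is conditional on the rank. We ask whether the zeros can be filled with an error bound that is valid for every matrix, and that is nearly as small as the minimax error whenever the rank happens to be low.

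A good estimator in Kullback–Leibler divergence does not settle this. Certifying that an unknown distribution is close to a given one in that divergence can take nearly as many reads as there are cells (Daskalakis et al., 2018). Closeness in Pearson's chi-squared divergence can be certified from about $(np)^{1/2}$ reads (Acharya et al., 2015). We therefore need to estimate a low-rank matrix in chi-squared divergence. This loss charges a read in an underestimated cell by the ratio of truth to estimate, where the Kullback–Leibler loss charges its logarithm. The add-one estimator has chi-squared risk at most $np/N$ (Kamath et al., 2015). We know of no earlier bound of order $1/N$ that gains from low rank without restricting the entries.

We show that, for fixed rank, the chi-squared error can be made of order $(n+p)/N$, up to logarithms, once this quantity is small. This yields confidence sets that are valid over all composition matrices and adapt to the rank. The construction starts from a low-rank fit and repeatedly doubles it on sets of cells where it is too small. Most such cells may have no reads. We locate them through an algebraic fact: the large entries of a low-rank matrix lie, in large part, in one of a few small sets, which we call containers.

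For low-rank probability matrices with unrestricted entries, Jain & Orlitsky (2020) and Chhor et al. (2024) obtained nearly optimal rates in total variation. Tang et al. (2026) treated tensors in Frobenius and $\ell_1$ norms, and Falahatgar et al. (2016) studied Kullback–Leibler risk. Covering arguments are effective for that risk (Yang & Barron, 1999; Compton et al., 2026), because mixing candidates costs only the logarithm of their number. This fails in chi-squared divergence, as Theorem 4 below illustrates. In the different problem of estimating a $d$-dimensional quantum state of rank $r$, Flammia & O'Donnell (2024) obtained a chi-squared rate of order $r^{1/2}d^{3/2}/N$, up to logarithms. Building confidence sets by estimating the loss is a known device (Robins & van der Vaart, 2006), and Carpentier et al. (2018) used it for matrix completion in Frobenius norm.

The container theorem borrows the short fingerprints of Kleitman & Winston (1982), the optimal designs of Kiefer & Wolfowitz (1960), and the use of high-degree polynomials to sharpen an ellipsoidal approximation, as in Barvinok (2014). Correcting an estimate on a family of sets is also the idea behind multicalibration (Hébert-Johnson et al., 2018).

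## 2. The Poisson-multinomial model and the loss

We use the model of Cao et al. (2020). Row $X_i^*$ of the $n\times p$ matrix $X^*$ is the composition of sample $i$, and $R_i$ is the expected share of that sample among all reads. Given their total number $N$, the reads are independent draws from the probability matrix $\Pi_{ij}=R_iX^*_{ij}$. Zero entries are allowed, and $\mathrm{rank}(\Pi)\le\mathrm{rank}(X^*)$. Throughout, we condition on $N$, assume $N\ge n+p$, and put $L=\log N$.

A cell is a pair $x=(i,j)\in[n]\times[p]$. For a nonnegative array $a$ and a set of cells $S$, let $a(S)=\sum_{x\in S}a_x$, and let $|a|$ be the sum of all entries. We write $\lesssim$ for inequality up to an absolute constant. With the convention $0/0=0$, define
$$\mathcal P(a,a')=\sum_x (a_x-a'_x)^2/a'_x .$$

For a positive probability matrix $\widehat\Pi$, the chi-squared loss is $\chi^2(\Pi,\widehat\Pi)=\mathcal P(\Pi,\widehat\Pi)$. Normalizing the rows of $\widehat\Pi$ gives the composition estimate $\widehat X$. By the chain rule and Jensen's inequality,
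$$\sum_iR_iD_{KL}(X_i^*,\widehat X_i)\le D_{KL}(\Pi,\widehat\Pi)\le\log\{1+\chi^2(\Pi,\widehat\Pi)\}.\tag{1}$$
For equal depths, the left side is the average loss of Cao et al. (2020).

A common pseudo-count is poorly suited to the chi-squared loss. Suppose that most cells have probability zero, and that an estimate misses $k$ cells whose expected count is one. Adding a small pseudo-count $t$ everywhere gives a loss of about $(k/t+npt)/N$. For $k=n=p$ this is at least $n^{3/2}/N$. To reach $n/N$, the added mass must be directed to the right cells.

## 3. Estimation of the composition matrix and of its error

### 3.1. Sample splitting and the pilot estimate

Put
$$\tau=(np)^{-1/2},\qquad B_r=r(n+p)+r^{3/2}(np)^{1/2},$$
$$Q=1+\lceil L^2\rceil+\lceil L^4\rceil(\lceil L\rceil+2)+\lceil24L\rceil .$$
Draw $N'\sim\mathrm{Pois}(N/2)$. If $N'>N$, or if $N$ is below a sufficiently large absolute constant $N_0$, return the uniform matrix as $\widehat\Pi$ and the radius $\widehat\rho=np$. Otherwise, assign $N'$ randomly chosen reads independently and uniformly to $Q$ tables. Outside the event $N'>N$, these coincide with independent tables of independent Poisson counts with mean
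$$\lambda=N\Pi/(2Q).$$

Fix a candidate rank $r\le n\wedge p$. Let $\mathcal N_r$ consist of the matrices $F_1F_2^\top+N^{-2}1_n1_p^\top$ with all entries in $(0,2N]$, where $F_1\in[-1,1]^{n\times r}$ and $F_2\in[-N,N]^{p\times r}$ have entries in $N^{-5}\mathbb Z$. The pilot estimate $\mu$ maximizes the Poisson likelihood of the first table over $\mathcal N_r$. With $\overline W$ the average of the next $\lceil L^2\rceil$ tables, the initial estimate is
$$\theta_x=\max\big[\mu_x,\ \tau,\ \overline W_x\,1\{\overline W_x\ge32\mu_x+1/8\}\big].\tag{2}$$

### 3.2. Containers for the large entries of a low-rank matrix

In the next proposition the set $\Omega$ is arbitrary, and the entries of $g$ outside $\Omega$ may be arbitrarily large.

**Proposition 1.** *Let $\Omega\subseteq[n]\times[p]$, let $s$ be a positive integer, and let $N\ge N_0$. There are families $\mathcal C_1,\mathcal C_2,\ldots$ of subsets of $\Omega$, with $|\mathcal C_\ell|\le N^{9\ell}$, that have the following property. Let $g$ be any $n\times p$ matrix of rank at most $s$, and let $T\subseteq\Omega$ be a set of $k\ge1$ cells such that*
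$$u\,g_x^2\ge\sum_{x'\in\Omega}g_{x'}^2>0\qquad(x\in T).$$

*(a) If $T$ meets at most $v\le\ell$ rows, then some $C\in\mathcal C_\ell$ contains $T$ and satisfies*
$$|C|\lesssim u(1+sv/\ell)(1+sp/\ell).$$
*The same holds for columns, with $n$ in place of $p$.*

*(b) Suppose that $T$ has at most $d_1$ cells in each row and $d_2$ in each column, and that $36\ell L\max(d_1,d_2)\le k$. Then some $C\in\mathcal C_\ell$ contains at least half of $T$ and satisfies*
$$|C|\lesssim us^2np\Big(\frac{L^2d_1d_2}{k^2}+\frac{L}{k\ell}\Big).$$

We call the members of these families the containers of $\Omega$. The code length of a container is $z(C)=20L\min\{\ell:C\in\mathcal C_\ell\}$, so that
$$\sum_Ce^{-z(C)}\le2N^{-11}.\tag{3}$$

### 3.3. Correction of the underestimated cells

For a finite list $V$ of containers, let $z(V)$ be the sum of their code lengths, and let $\mathrm{cost}(V)=\sum_{C\in V}\{\theta(C)+z(C)\}$. In set operations, $V$ stands for the union of the list. Put $\gamma=(L+1)/(L-1)$, $a_1=7L$ and $a_{j+1}=\gamma a_j+7L$.

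**Algorithm 1.** Correction at rank $r$.

Start from (2) and perform $\lceil L^4\rceil$ rounds of the following steps.

1. For each $b\in\{1/2,1/4,\ldots\}$ with $b>\tau/2$, form $\Omega_b=\{x:b\le\theta_x<2b\}$ and its containers for $s=3r$.
2. Take a new table $W$ and put $Y_x=1\{W_x\ge2\}$. For each $b$, let $\widehat C_b$ maximize $Y(C)-2z(C)$ over the containers of $\Omega_b$ with $\theta(C)\le L^4B_r$. If there are none, let $\widehat C_b$ be empty.
3. Take new tables $W^{(j)}$ for $j=1,\ldots,\lceil L\rceil+1$. For each $b$, start from $U^{(0)}=\emptyset$. Successively let $V_j$ maximize
$$W^{(j)}(V\setminus U^{(j-1)})-a_j\,\mathrm{cost}(V)$$
over lists of containers of $\Omega_b$, including the empty list, and put $U^{(j)}=U^{(j-1)}\cup V_j$. Call the last set $U_b$.
4. Double $\theta$ on $\bigcup_b(\widehat C_b\cup U_b)$.

Step 2 uses repeated reads in a cell to find errors that are spread over many rows and columns. Step 3 uses total counts to find errors that are concentrated in some rows or columns.

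### 3.4. Selection of the rank and the radius

Run the procedure for every $r\le n\wedge p$ on the same tables, and call the outputs $\theta^{(r)}$. Let $Z_r$ be the median, over the remaining $\lceil24L\rceil$ tables, of the statistic of Acharya et al. (2015),
$$\sum_x\{(W_x-\theta^{(r)}_x)^2-W_x\}/\theta_x^{(r)}.\tag{4}$$
Let $\widehat r$ minimize $Z_r$. The estimate and the radius are
$$\widehat\Pi=\theta^{(\widehat r)}/|\theta^{(\widehat r)}|,\qquad\widehat\rho=\frac{4Q}{N}\,(Z_{\widehat r}+2500/\tau)_+ .$$

## 4. Theoretical properties

### 4.1. Coverage, and accuracy for low-rank matrices

The first theorem needs no assumption on the composition matrix.

**Theorem 1.** *Let $N\ge n+p$. For every $\Pi$, with probability at least $1-N^{-2}$,*
$$\chi^2(\Pi,\widehat\Pi)\le\widehat\rho+\widehat\rho^{\,2}/4,\qquad\sum_iR_iD_{KL}(X_i^*,\widehat X_i)\le D_{KL}(\Pi,\widehat\Pi)\le\widehat\rho .$$

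Theorem 1 follows from known properties of (4). Our main result is that the radius is small when the rank is low.

**Theorem 2.** *Let $N\ge n+p$ and $\mathrm{rank}(\Pi)\le r\le n\wedge p$. There is an absolute constant $c_0$ such that, with probability at least $1-N^{-2}$,*
$$\widehat\rho\le c_0(\log N)^{16}\,\frac{r(n+p)+r^{3/2}(np)^{1/2}}{N}.$$
*Consequently, if the right side is at most one, then $\chi^2(\Pi,\widehat\Pi)$ is at most twice the right side with probability at least $1-2N^{-2}$.*

*Remark 1.* Let $n,p\ge2$, $r\le n\wedge p$ and $N\ge r(n+p)$. By Theorem 2 of Chhor et al. (2024), every estimator has $\ell_1$ error at least $c\{r(n+p)/N\}^{1/2}$ with probability at least $c'$, for some $\Pi$ of rank at most $r$. Here $c$ and $c'$ are absolute positive constants. By Pinsker's inequality and (1), the order $r(n+p)/N$ is a lower bound for both $D_{KL}(\Pi,\widehat\Pi)$ and $\chi^2(\Pi,\widehat\Pi)$. It is therefore also a lower bound for any radius with coverage at least $1-c'/2$.

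Theorem 2 is thus optimal up to logarithms if $r\le\max(n/p,p/n)$, or if $r$ is at most a power of $\log N$. We do not know whether the term $r^{3/2}(np)^{1/2}$ is needed in the remaining cases.

*Remark 2.* For $t\ge2$, the cells underestimated by a factor of $t$ or more have total probability at most $4\chi^2(\Pi,\widehat\Pi)/t$. A Kullback–Leibler bound gives a decay of only $1/\log t$.

*Remark 3.* The pilot estimate and the search over containers are not efficient computations, and the power of the logarithm has not been optimized. The statistic (4) takes linear time. It gives a valid radius for any estimate of $\lambda$ computed from other reads, once its entries are raised to at least $\tau$.

### 4.2. Accuracy for approximately low-rank matrices

Define
$$\Delta_r(\Pi)=\min\{\mathcal P(\Pi,\Pi_0):\ \mathrm{rank}(\Pi_0)\le r,\ \Pi/2\le\Pi_0\le2\Pi\},$$
where the inequalities are entrywise and the minimum of the empty set is infinite.

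**Theorem 3.** *Let $N\ge n+p$. For every $\Pi$, with probability at least $1-N^{-2}$,*
$$\widehat\rho\le c_0(\log N)^{16}\min_{r\le n\wedge p}\{B_r/N+\Delta_r(\Pi)\}.$$

The entrywise restriction in $\Delta_r$ cannot simply be removed, for any estimator. This follows from the next theorem with $N=n^2$.

**Theorem 4.** *There are absolute constants $c_1>0$ and $n_0$ such that the following holds for $n=p\ge n_0$ and $N\ge2n$. For every estimator $\widetilde\Pi$, there are a probability matrix $\Pi$ and a nonnegative matrix $\Pi_0$ of rank two such that*
$$\mathcal P(\Pi,\Pi_0)\le2n/N,\qquad\mathrm{pr}\{\chi^2(\Pi,\widetilde\Pi)\ge c_1n^{4/3}/N\}\ge1/2 .$$

### 4.3. A confidence interval for the diversity index

Let $H^*=-\sum_iR_i\sum_jX^*_{ij}\log X^*_{ij}$ be the depth-weighted mean of Shannon's index. Suppose that $N$ further reads have been set aside, and let $\widehat H$ be the average of $-\log\widehat X_{ij}$ over them.

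**Corollary 1.** *Let $N\ge n+p$ and $t_N=3(\log N)^{3/2}N^{-1/2}$. For every $\Pi$, the interval*
$$[\widehat H-\widehat\rho-t_N,\ \widehat H+t_N]$$
*contains $H^*$ with probability at least $1-3N^{-2}$.*

The length of the interval is $\widehat\rho+2t_N$. For fixed rank, it tends to zero once $N$ exceeds $n+p$ by a large enough power of $\log N$. By comparison, consistent estimation of the entropy of an unrestricted $\Pi$ needs more than order $np/\log(np)$ reads (Wu & Yang, 2016).

## Appendix: Proofs

The uniform matrix has chi-squared loss below $np$. Hence Theorem 1 holds whenever the procedure returns this default, and Theorems 2 and 3 hold for $N<N_0$ if $c_0$ is large. From now on $N\ge N_0$, so that $L$ exceeds any given absolute constant. We analyse the independent Poisson tables, and account separately for $\mathrm{pr}(N'>N)\le e^{-N/6}$.

### A.1. Proofs of Theorems 1–3

The accuracy bounds follow from a result for a single candidate rank.

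**Theorem A1.** *Let $M$ have rank at most $r$ and satisfy $M/2\le\lambda\le2M$. Put $\delta=\mathcal P(\lambda,M)$. With probability at least $1-4N^{-3}$,*
$$\mathcal P(\lambda,\theta^{(r)})\lesssim L^{11}(B_r+\delta).$$

Its proof uses two lemmas, which are proved in §§A.5 and A.6.

**Lemma A1.** *In the setting of Theorem A1, there is a number $\Gamma\lesssim\delta+r(n+p)L$ such that the following hold with probability at least $1-3N^{-3}$.*

*(i) The pilot estimate satisfies $\sum_x(M_x^{1/2}-\mu_x^{1/2})^2\le\Gamma$.*

*(ii) The initial estimate (2) satisfies $|\theta-\mu|\le(np)^{1/2}+24\Gamma$, and $M_x\le512\,\theta_x$ whenever $M_x>1$.*

**Lemma A2.** *Fix a round and a level $b$, and condition on the earlier tables. With probability at least $1-N^{-10}$, we have $\theta(U_b)\le\lambda(U_b)/16$, and every container $C$ of $\Omega_b$ satisfies*
$$\lambda(C\setminus U_b)\lesssim L^2\{\theta(C)+z(C)\}.$$

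*Proof of Theorem A1.* Write $B=B_r$. By (3) and Lemma A3 in §A.7, for a given round and level, all containers satisfy
$$EY(C)/2-2z(C)\le Y(C)\le3EY(C)/2+2z(C)\tag{A1}$$
with conditional probability at least $1-4N^{-11}$. Here $EY(C)=\sum_{x\in C}\mathrm{pr}(W_x\ge2)$. There are at most $2L$ levels. So, with probability at least $1-4N^{-3}$, Lemma A1 holds, and Lemma A2 and (A1) hold for all rounds and levels. We work on this event and divide the proof into five steps.

*Step 1: reduction to a decreasing quantity.* Put
$$g=M-\mu,\qquad\mathcal S=\{x:M_x>4\mu_x\},\qquad\Phi=\sum_{x\in\mathcal S}M_x^2/\theta_x .$$
The rank of $g$ is at most $2r+1\le3r$. The estimate $\theta$ only increases, so $\theta\ge\mu$ throughout and $\Phi$ never increases.

On $\mathcal S$ we have $M_x\le4(M_x^{1/2}-\mu_x^{1/2})^2$. Off $\mathcal S$ we have $g_x^2/\mu_x\le9(M_x^{1/2}-\mu_x^{1/2})^2$. Therefore
$$M(\mathcal S)\le4\Gamma,\qquad\sum_xg_x^2/\theta_x\le9\Gamma+\Phi.\tag{A2}$$
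Also $|\lambda_x-M_x|\le M_x$ everywhere and $\theta_x\ge M_x/4$ off $\mathcal S$, so $\sum_x(\lambda_x-M_x)^2/\theta_x\le4\delta+\Phi$. Writing $\lambda-\theta=(\lambda-M)+g-(\theta-\mu)$ gives
$$\mathcal P(\lambda,\theta)\le3(4\delta+9\Gamma+2\Phi+|\theta-\mu|).\tag{A3}$$

By Lemma A2,
$$16\,\theta(U_b)\le\lambda(U_b)\le2M(U_b\cap\mathcal S)+8\,\theta(U_b).$$
The sets $U_b$ of one round are disjoint, so $\sum_b\theta(U_b)\le\Gamma$. Each round thus adds at most $\Gamma+2L^5B$ to $|\theta|$. At the end, $|\theta-\mu|\lesssim L^9(B+\delta)$.

It remains to show that a round which starts with
$$\Phi>L^{11}(B+\delta)\tag{A4}$$
reduces $\Phi$ by at least $c\Phi/L^2$, for an absolute $c>0$. Initially $\Phi\le|M|^2/\tau\le N^3$. So (A4) must then fail by the end of the $\lceil L^4\rceil$ rounds, and (A3) proves the theorem.

*Step 2: a homogeneous set of underestimated cells.* Assume (A4). The cells of $\mathcal S$ with $M_x\le512\,\theta_x$ contribute at most $2048\,\Gamma\le\Phi/2$ to $\Phi$. By Lemma A1, the other cells of $\mathcal S$ satisfy $\tau\le\theta_x<M_x\le1$. Classify them by the powers of two $b$ and $h$ for which $b\le\theta_x<2b$ and $h\le M_x<2h$. There are at most $4L^2$ classes, so some class $T_0\subseteq\Omega_b$ has $|T_0|h^2/b\ge\Phi/(32L^2)$.

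Define
$$K_1=L^4(2+r^2p/B),\qquad K_2=L^4(2+r^2n/B),\qquad K=\max(K_1,K_2).$$
The inequalities $B\ge r(n+p)$ and $B^2\ge r^3np$ give
$$K\le3rL^4,\qquad r^2np\,K_1K_2\lesssim L^8B^2.\tag{A5}$$

Call a row heavy if it has more than $K_1/h$ cells of $T_0$. Call a column heavy if it has more than $K_2/h$. Then $T_0$ is covered by its cells in heavy rows, its cells in heavy columns, and its remaining cells. Let $T$ be the largest of these three sets, and put
$$k=|T|,\qquad m=kh,\qquad G=kh^2 .$$
Then
$$G\ge b\Phi/(96L^2).\tag{A6}$$
By (A2) and (A4), $\sum_{x\in\Omega_b}g_x^2\le4b\Phi\le384L^2kh^2$. Since $g_x\ge3h/4$ on $T$, Proposition 1 applies with $u=700L^2k$.

*Step 3: heavy rows or columns.* Suppose that $T$ consists of the cells in heavy rows; the case of columns is symmetric. Then $m>K_1\ge2L^4$, and $T$ meets $v\le\min(n,m/K_1)$ rows. Take $\ell=\lfloor m/L^4\rfloor$, so that $\ell\ge m/(2L^4)\ge v$. By (A2), $m\le4\Gamma$. Hence, with $s=3r$,
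$$\Big(1+\frac{sv}\ell\Big)\Big(1+\frac{sp}\ell\Big)\lesssim\frac{m+r(n+p)L^4+r^2pL^8/K_1}{m}\lesssim\frac{L^4(B+\delta)}m .$$
Proposition 1(a) gives a container $C\supseteq T$ with $z(C)\le20m/L^3$. By (A6) and (A4), it satisfies
$$\theta(C)\le2b|C|\lesssim L^6(B+\delta)\frac bh=L^6(B+\delta)\frac{bm}G\lesssim\frac m{L^3}.$$

Lemma A2 now yields $\lambda(T\setminus U_b)\lesssim m/L$. As $\lambda_x\ge h/2$ on $T$, at least half of $T$ lies in $U_b$. These cells contribute at least $G/(4b)$ to $\Phi$, and the round halves their contribution. By (A6), this is the required reduction.

*Step 4: a container for the remaining case.* Otherwise $T$ has at most $d_1=K_1/h$ cells in each row and $d_2=K_2/h$ in each column. Take $\ell=\lfloor G/(KL^2)\rfloor$. From (A4), (A6) and $b>\tau/2$, we get $G\ge r^{3/2}L^9/192$. So $\ell\ge1$ by (A5). Moreover,
$$36\ell L\max(d_1,d_2)\le36kh/L\le k .$$

Proposition 1(b) gives a container $C^*$ that holds at least half of $T$. It satisfies $z(C^*)\le20G/(KL)$ and
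$$|C^*|\lesssim L^2r^2np\,\frac{L^2K_1K_2+L^3K}{G}\lesssim\frac{L^{12}B^2}{G}.$$
Hence $\theta(C^*)\lesssim L^{14}B^2/\Phi\le L^3B$. In particular, $C^*$ is among the candidates for $\widehat C_b$.

*Step 5: the selected container.* On $T$ we have $h/2\le\lambda_x\le2$, so $\mathrm{pr}(W_x\ge2)\ge h^2/60$. Thus $EY(C^*)\ge G/120$. By (A1) and the choice of $\widehat C_b$,
$$\tfrac32EY(\widehat C_b)\ge Y(\widehat C_b)-2z(\widehat C_b)\ge\tfrac12EY(C^*)-4z(C^*)\ge G/300 .$$
On the other hand, $\mathrm{pr}(W_x\ge2)\le\lambda_x^2/2\le2M_x^2$, and $M_x\le4\theta_x$ off $\mathcal S$. Therefore
$$EY(\widehat C_b)\le4b\sum_{x\in\widehat C_b\cap\mathcal S}M_x^2/\theta_x+64b\,\theta(\widehat C_b).$$
The last term is at most $64bL^4B\lesssim G/L^5$. So the cells of $\widehat C_b$ contribute at least a constant multiple of $G/b$ to $\Phi$. The round halves this contribution, and (A6) completes the proof. $\square$

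*Proof of Theorem 1.* Condition on $\theta=\theta^{(r)}\ge\tau$. Let $Z$ be the statistic (4) for one table, and put $P=\mathcal P(\lambda,\theta)$ and $q=1/\tau$. The Poisson moments give $EZ=P$ and
$$\mathrm{var}(Z)=\sum_x\frac{2\lambda_x^2+4\lambda_x(\lambda_x-\theta_x)^2}{\theta_x^2}\le4q^2+8qP+4q^{1/2}P^{3/2}.$$
The inequality uses $\lambda_x\le\theta_x+|\lambda_x-\theta_x|$ and $\sum_x|\lambda_x-\theta_x|^3/\theta_x^2\le q^{1/2}P^{3/2}$.

Put $t=P/2+2500q$. Then $t^2$ is at least each of $(2500q)^2$, $5000qP$ and $50q^{1/2}(P/2)^{3/2}$. Chebyshev's inequality gives $\mathrm{pr}(|Z-P|>t)\le1/4$. By Hoeffding's inequality, the median satisfies
$$|Z_r-\mathcal P(\lambda,\theta^{(r)})|\le\mathcal P(\lambda,\theta^{(r)})/2+2500/\tau\tag{A7}$$
with probability at least $1-N^{-3}$.

With probability at least $1-N^{-2}$, (A7) holds for all $r$. Then $\theta=\theta^{(\widehat r)}$ satisfies $\mathcal P(\lambda,\theta)\le|\lambda|\widehat\rho$, because $|\lambda|=N/(2Q)$. Writing $\chi^2=\chi^2(\Pi,\widehat\Pi)$, we also have
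$$\mathcal P(\lambda,\theta)=\frac{|\lambda|^2(1+\chi^2)}{|\theta|}-2|\lambda|+|\theta|\ge2|\lambda|\{(1+\chi^2)^{1/2}-1\}.$$
Thus $1+\chi^2\le(1+\widehat\rho/2)^2$, and (1) gives the remaining claims. $\square$

*Proofs of Theorems 2 and 3.* Choose $r$ and $\Pi_0$ that attain the minimum in Theorem 3. Apply Theorem A1 to $M=|\lambda|\Pi_0$, for which $\delta=|\lambda|\Delta_r(\Pi)$. By (A7) and $Z_{\widehat r}\le Z_r$,
$$|\lambda|\widehat\rho\le3\,\mathcal P(\lambda,\theta^{(r)})+10^4(np)^{1/2}\lesssim L^{11}(B_r+\delta).$$
The probability of failure is at most $5N^{-3}+e^{-N/6}\le N^{-2}$. Since $Q\lesssim L^5$, Theorem 3 follows. Theorem 2 follows because $\Delta_r(\Pi)=0$ when $\mathrm{rank}(\Pi)\le r$. $\square$

### A.2. Proof of Theorem 4

Let $k=\lfloor n^{2/3}\rfloor$, and let $T$ be a uniformly random set of $k$ cells in $\{2,\ldots,n\}^2$. Let $\Pi$ equal $1/N$ on $T$, with the remaining mass at $(1,1)$. Let $\Pi_0$ agree with $\Pi$ at $(1,1)$, equal $k^{-1/2}/N$ on the product of the rows and columns met by $T$, and vanish elsewhere. Then $\Pi_0$ has rank two, and
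$$N\mathcal P(\Pi,\Pi_0)\le k\cdot k^{1/2}+k^2\cdot k^{-1/2}\le2n .$$

Each cell of $T$ receives no read with probability at least $1/4$, and these events are negatively correlated. So at least $k/5$ cells of $T$ are empty, with probability tending to one as $n\to\infty$, uniformly in $N$. Given the reads, these cells form a uniformly random subset of the set $S$ of empty cells in $\{2,\ldots,n\}^2$. For large $n$ we have $|S|\ge n^2/2$.

Put $a=N\widetilde\Pi(S)$. At least half of the cells of $S$ have $N\widetilde\Pi_x\le4a/n^2$. With probability tending to one, at least $k/20$ cells of $T$ are among them. Summing the loss over $S$ only, we then obtain
$$N\chi^2(\Pi,\widetilde\Pi)\ge\frac{kn^2}{80a}-2k+a\ge n(k/20)^{1/2}-2k\ge c_1n^{4/3}.$$
If $a=0$ the loss is infinite. For large $n$, the bound holds with probability at least $1/2$ on average over $T$, and hence for some $T$. $\square$

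### A.3. Proof of Corollary 1

Only entries below one are doubled, so $\tau\le\theta_x\le2N$ throughout. Hence $0\le-\log\widehat X_{ij}\le3L$, which also holds for the uniform default. Given $\widehat X$, the mean of $\widehat H$ is $H^*+\sum_iR_iD_{KL}(X_i^*,\widehat X_i)$. By Hoeffding's inequality, $\widehat H$ is within $t_N$ of this mean with probability at least $1-2N^{-2}$. Theorem 1 completes the proof. $\square$

### A.4. Proof of Proposition 1

Fix $\ell$. Consider the restrictions to $\Omega$ of the matrices $g$ of rank at most $s$ with $\sum_{x\in\Omega}g_x^2\le1$. Let $\mathcal G\subset\mathbb R^\Omega$ be the closure of this set, which is compact. By scaling, we may assume that the matrix in the proposition has $\sum_{x\in\Omega}g_x^2=1$. Then $g_x^2\ge1/u$ on $T$.

*Step 1: dimension.* For a rectangle $A=I\times J$, let $\mathcal V_A$ be the space of functions on $\mathcal G$ spanned by the monomials of degree $\ell$ in the coordinates $g_x$, $x\in\Omega\cap A$. Substitute $g_{ij}=\sum_{a\le s}\xi_{ia}\zeta_{ja}$. Each monomial becomes homogeneous of degree $\ell$ in the $s|I|$ variables $\xi$, and of degree $\ell$ in the $s|J|$ variables $\zeta$. Linear relations among these polynomials hold on all of $\mathcal G$, by continuity. Therefore
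$$\dim\mathcal V_A\le\binom{s|I|+\ell-1}{\ell}\binom{s|J|+\ell-1}{\ell}\le\Big\{e^2\Big(1+\frac{s|I|}\ell\Big)\Big(1+\frac{s|J|}\ell\Big)\Big\}^\ell.\tag{A8}$$

*Step 2: an optimal design.* Let $w_A>0$ be weights on some collection of rectangles, with total at most one, and suppose that $\dim\mathcal V_A\le H$ for each of them. Let $\phi_A$ be a vector of basis functions of $\mathcal V_A$. For a probability measure $\pi$ on $\mathcal G$, put $\Sigma_A=\int\phi_A\phi_A^\top d\pi$.

By weak compactness, some $\pi$ maximizes $\sum_Aw_A\log\det\Sigma_A$, where zero-dimensional spaces are omitted. All $\Sigma_A$ are nonsingular at the maximum, since they are nonsingular for a measure of full support. Put $\psi_A(g)=\phi_A(g)^\top\Sigma_A^{-1}\phi_A(g)$. The derivative of the objective towards the point mass at $g$ is $\sum_Aw_A\{\psi_A(g)-\dim\mathcal V_A\}$, and it cannot be positive. Together with the Cauchy–Schwarz inequality, this gives, for all $g\in\mathcal G$,
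$$\sum_Aw_A\psi_A(g)\le H,\qquad f(g)^2\le\psi_A(g)\int f^2d\pi\quad(f\in\mathcal V_A).\tag{A9}$$

*Step 3: fingerprints.* A fingerprint is a sequence $y$ of fewer than $\ell$ cells of $\Omega$, possibly empty. There are at most $N^{2\ell}$ fingerprints. For any sequence $y$ of cells, let $f_y$ be the product of the corresponding coordinates. For $x\in\Omega$ define
$$\sigma_y(x)=\int f_{(y,x)}^2\,d\pi\Big/\int f_y^2\,d\pi,$$
with $\sigma_y(x)=0$ if the denominator vanishes. By the definition of $\mathcal G$, we have $\sum_{x\in\Omega}\sigma_y(x)\le1$. So, for any $\kappa>0$, the set
$$C_y=\{x\in\Omega:\sigma_y(x)\ge1/(u\kappa)\}$$
has at most $u\kappa$ cells. We claim that
$$\psi_A(g)\le\kappa^\ell\quad\text{implies}\quad T\cap A\subseteq C_y\ \text{ for some fingerprint }y.\tag{A10}$$

To see this, start from the empty sequence. As long as possible, append a cell $x\in(T\cap A)\setminus C_y$ to $y$. Each such step multiplies $\int f_y^2d\pi$ by $\sigma_y(x)<g_x^2/\kappa$, and it multiplies $f_y(g)^2$ by $g_x^2>0$. After $\ell$ steps we would have $f_y\in\mathcal V_A$ and $f_y(g)^2>\kappa^\ell\int f_y^2d\pi$. This contradicts (A9), so the process stops earlier, which proves (A10).

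*Step 4: part (a).* Let $I$ be the set of rows met by $T$. Use the design for the single rectangle $I\times[p]$, with weight one. By (A8) and (A9), the claim (A10) applies with $\kappa=e^2(1+sv/\ell)(1+sp/\ell)$. Columns are treated in the same way.

*Step 5: part (b).* We may take $d_1$ and $d_2$ to be the actual largest numbers of cells of $T$ in a row and in a column. Put $t=36\ell L$. Since $t\max(d_1,d_2)\le k$, we can choose $\alpha,\beta\in(0,1]$, depending only on $(k,d_1,d_2,t)$, such that
$$\alpha\ge td_1/k,\qquad\beta\ge td_2/k,\qquad\alpha\beta=\max(t^2d_1d_2/k^2,\ t/k).$$

Form a random rectangle $A=I\times J$ by keeping each row with probability $\alpha$ and each column with probability $\beta$, independently. Call it small if $|I|\le8\alpha n$ and $|J|\le8\beta p$. By Markov's inequality, this has probability at least $3/4$. Use the design whose weights $w_A$ are the probabilities of the small rectangles, and put
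$$\kappa=4e^2(1+8s\alpha n/\ell)(1+8s\beta p/\ell).$$
By (A8), (A9) and Markov's inequality, with probability at least $1/2$ the rectangle is small and $\psi_A(g)\le\kappa^\ell$. Since $k\le nd_1$ and $k\le pd_2$, both $\alpha n$ and $\beta p$ are at least $\ell$. Therefore
$$\kappa\lesssim\frac{s^2np\,\alpha\beta}{\ell^2}\lesssim s^2np\Big(\frac{L^2d_1d_2}{k^2}+\frac L{k\ell}\Big).$$

It remains to pass from $T\cap A$ to $T$. Fix a fingerprint $y$ with $|T\setminus C_y|>k/2$, and note that $C_y$ does not depend on the realized rectangle. The number of cells of $T\setminus C_y$ that fall in $A$ has mean $\eta\ge\alpha\beta k/2$. Consider the ordered pairs of cells of $T\setminus C_y$ that share a row or a column, including equal pairs. The expected number of such pairs lying in $A$ is $\bar\eta\le\eta(1+\beta d_1+\alpha d_2)$.

Janson's inequality (Janson et al., 2000, Theorem 2.14) states that $A$ misses $T\setminus C_y$ with probability at most $\exp\{-\eta^2/(2\bar\eta)\}$. Our choice of $\alpha$ and $\beta$ gives $\alpha\beta k\ge t\max(1,\beta d_1,\alpha d_2)$. So this probability is at most $e^{-t/12}=N^{-3\ell}$.

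Hence, with probability at least $1-N^{-\ell}>1/2$, the rectangle meets $T\setminus C_y$ for every such fingerprint. Some rectangle has this property and also satisfies the hypothesis of (A10). The fingerprint that (A10) gives for this rectangle must have $|T\setminus C_y|\le k/2$.

*Step 6: counting.* Let $\mathcal C_\ell$ consist of all superlevel sets of all functions $\sigma_y$, for all the designs that can occur in Steps 4 and 5. There are at most $2N^\ell$ designs in Step 4 and $N^4$ in Step 5. Each design has at most $N^{2\ell}$ fingerprints, and each $\sigma_y$ has at most $N^2$ superlevel sets. Thus $|\mathcal C_\ell|\le N^{9\ell}$, and the family does not depend on $g$ or $T$. $\square$

### A.5. Proof of Lemma A1

The entries of $M$ are at most $N$. Choose a basis of rows of $M$ of maximal volume. By Cramer's rule, $M=F_1F_2^\top$, with the entries of $F_1$ in $[-1,1]$ and those of $F_2$ in $[0,N]$. Rounding the factors gives $\mu^*\in\mathcal N_r$ with $M<\mu^*\le M+2N^{-2}$ entrywise. Hence
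$$\mathcal P(\lambda,\mu^*)\le2\delta+2|\mu^*-M|\le2\delta+1,\qquad\log|\mathcal N_r|\lesssim r(n+p)L .$$

Let $\mathcal L(a)=\sum_x(W_x\log a_x-a_x)$ for the first table, and let $d^2(a,a')=\sum_x(a_x^{1/2}-a_x'^{1/2})^2$. Direct calculation gives
$$Ee^{\{\mathcal L(a)-\mathcal L(\lambda)\}/2}=e^{-d^2(\lambda,a)/2},\qquad Ee^{\mathcal L(\lambda)-\mathcal L(\mu^*)}=e^{\mathcal P(\lambda,\mu^*)}.$$
Apply Markov's inequality, a union bound over $\mathcal N_r$, and $\mathcal L(\mu)\ge\mathcal L(\mu^*)$. With probability at least $1-2N^{-3}$,
$$d^2(\lambda,\mu)\le\mathcal P(\lambda,\mu^*)+2\log|\mathcal N_r|+9L .$$
Since $d^2(\lambda,M)\le\delta$, part (i) follows.

By Lemma A3, with probability at least $1-N^{-3}$, all cells satisfy
$$|\overline W_x-\lambda_x|\le\lambda_x/2+10/L\le\lambda_x/2+1/16 .$$
If the indicator in (2) equals one, then $3M_x\ge\overline W_x-1/16\ge\max(32\mu_x,\overline W_x/2)$. So $M_x>4\mu_x$ and $\overline W_x\le6M_x$. By (i), the sum of $\overline W_x$ over these cells is at most $24\Gamma$. The floor $\tau$ adds at most $(np)^{1/2}$.

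Finally, suppose that $M_x>1$. Then $\overline W_x\ge M_x/4-1/16$. If the indicator equals one, $\theta_x\ge3M_x/16$. If not, $32\mu_x>M_x/4-3/16\ge M_x/16$. In both cases $M_x\le512\,\theta_x$. $\square$

### A.6. Proof of Lemma A2

Condition on the tables before $W^{(j)}$. By (3), the sum of $e^{-z(V)}$ over all nonempty lists is at most $3N^{-11}$. Apply Lemma A3 with $\epsilon=1/L$ to the sets $S=V\setminus(U^{(j-1)}\cup V')$, for all lists $V\ne\emptyset$ and $V'$. With probability at least $1-N^{-10}$, for all $j$, $V$ and $V'$,
$$|W^{(j)}(S)-\lambda(S)|\le\lambda(S)/L+L\{\mathrm{cost}(V)+\mathrm{cost}(V')\}.\tag{A11}$$

Put $c_j=\mathrm{cost}(V_j)$. Compare $V_j$ with the empty list, and with the list obtained by appending any list $V$ to it. This gives
$$W^{(j)}(V_j\setminus U^{(j-1)})\ge a_jc_j,\qquad W^{(j)}(V\setminus U^{(j)})\le a_j\,\mathrm{cost}(V).$$
With (A11), we obtain
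$$(a_j-L)c_j\le(1+1/L)\,\lambda(V_j\setminus U^{(j-1)}),\tag{A12}$$
$$(1-1/L)\,\lambda(V\setminus U^{(j)})\le(a_j+L)\,\mathrm{cost}(V)+Lc_j .\tag{A13}$$
Since $a_j\ge7L$, summing (A12) over $j$ gives $\theta(U_b)\le\sum_jc_j\le\lambda(U_b)/16$.

Next, combine (A12) at stage $j+1$ with (A13) for $V=V_{j+1}$. The definition of $a_{j+1}$ gives $(6-\gamma)c_{j+1}\le\gamma c_j$, so $c_{j+1}\le c_j/3$. By (A12), $c_1\le N$. At the last stage, therefore, $c_j<1$, which forces $V_j$ to be empty and $c_j=0$. At that stage $a_j\le7Lj\gamma^j\lesssim L^2$. The second claim is now (A13) with $V=(C)$. $\square$

### A.7. A concentration inequality

**Lemma A3.** *Let $Y$ be a sum of independent Poisson or Bernoulli variables. For $0<\epsilon\le1$ and $z>0$,*
$$\mathrm{pr}\big(|Y-EY|>\epsilon EY+z/\epsilon\big)\le2e^{-z}.$$

*Proof.* For $t=\pm\epsilon$, we have $\log Ee^{t(Y-EY)}\le(e^t-1-t)EY\le\epsilon^2EY$. Markov's inequality gives the result. $\square$
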